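# Batch Normalization Turns a Constant Learning Rate into a Near-Optimal Schedule for Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models with batch normalization (BN) tolerate a wide range of learning rates, but the available explanations mostly concern least squares or the time needed to reach a stationary point. We determine how the learning rate affects the number of samples that stochastic gradient descent with BN (BNSGD) needs to learn a hidden feature in dimension $d$. This problem is non-convex, and its known analyses tune the learning rate to the order $k$ of the initial saddle. We show that BNSGD needs of order $T_*=d$, $d\log^2 d$ or $d^{k-1}$ samples, for $k=1$, $k=2$ or $k\ge3$, throughout an interval of learning rates whose endpoints differ by the factor $T_*$. The interval is sharp. For $k\ge 3$, the rescaled learning time has the same limiting distribution for all learning rates well inside it. Moreover, no schedule of effective learning rates is faster by more than a polylogarithmic factor, even if it is chosen adaptively with knowledge of the feature. The upper bound holds for every learning rate and for a general class of scale-invariant objectives.

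## 1 Introduction

Batch normalization (Ioffe & Szegedy, 2015) is a standard component of deep networks, and a large part of its appeal is that it makes the learning rate easy to choose. Cai, Li & Shen (2019) studied this effect on ordinary least squares (OLS). They proved convergence for every learning rate of the weights. They also argued, by an approximate calculation and by experiments, that performance is nearly optimal on an *insensitivity interval* whose magnitude grows with the dimension. Finally, they suggested that this interval accelerates training when weights with very different gradient scales share one learning rate.

It has remained unclear whether these predictions hold when a model has to learn features. Guarantees on the gradient norm do not settle the question, since a random initialization in high dimension is often nearly stationary already. One would like to know for which learning rates the model learns, and how its speed compares with the best tuning.

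We answer both questions for the standard model of feature learning, in which a nonlinear unit must find a hidden direction from a stream of samples. Tuned SGD is well understood on this problem, so the contribution of normalization can be identified. Our findings are the following.

1. BNSGD finds the feature for every learning rate $\varepsilon>0$, in $O(T_*+d\varepsilon^2+1/(d\varepsilon^2))$ steps. Here $T_*$ is an explicit functional of the landscape (Theorem 3.2).
2. The insensitivity interval is $[(dT_*)^{-1/2},(T_*/d)^{1/2}]$, up to constants. Its magnitude equals the sample complexity $T_*$ (Theorem 3.3).
3. For saddles of order $k\ge3$, the learning rate has no effect to leading order inside this interval (Theorem 3.4).
4. No schedule improves on $T_*$ by more than a polylogarithmic factor. If the automatic tuning of BN is switched off, the good constant learning rates span at most a polylogarithmic range. This gives a polynomial acceleration when units share a learning rate (Theorem 3.5 and Corollary 3.6).

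Gradient noise matters for these conclusions. For full-batch OLS, the predicted interval does not survive the limit $d\to\infty$ (Proposition 3.7).

The first finding holds for any scale-invariant block of weights that satisfies a drift condition and moment bounds. We verify these hypotheses, and those of the other findings, for a unit with true mini-batch statistics followed by a fixed nonlinearity. We do not treat networks of interacting trained units.

### 1.1 Related Work

The recursion for the effective learning rate appears in Wu, Ward & Bottou (2018), Cai et al. (2019) and Arora, Li & Lyu (2019). The last of these works showed that normalized SGD approaches stationarity at the rate of tuned SGD, up to logarithms, for any learning rate. We use the same recursion, but study escape from a degenerate saddle and prove matching lower bounds. Kohler et al. (2019) obtained fast rates for learning halfspaces with a modified BN algorithm whose step sizes are prescribed. Lyu, Li & Arora (2022) analyzed normalization with weight decay near minimizers. Gao et al. (2026) showed that a lagging scale parameter can delay an instability in whitened OLS, and a similar lag drives Proposition 3.7.

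The closest work on feature learning is that of Ben Arous, Gheissari & Jagannath (2021). They introduced the information exponent $k$ and the division of training into a search phase and a descent phase. They showed that spherical SGD with a small constant step, tuned to $k$ and $d$, has sample complexity $d^{\max(k-1,1)}$ up to logarithms. Diffusion approximations of the search phase were developed by Tan & Vershynin (2023) and Ben Arous et al. (2022). Mousavi-Hosseini et al. (2023) studied a BN-like normalization for anisotropic data. For unnormalized SGD, Braun et al. (2025) gave upper bounds with a tuned step and Barzilai & Shamir (2026) gave lower bounds.

Our upper bound requires no such tuning, and our lower bound allows adaptive steps of any size. The balance between signal and noise behind the lower bound is the one used by Ben Arous et al. (2021) and Damian et al. (2023). Changing the update itself can reduce the sample complexity (Damian et al., 2023; Tsiolis et al., 2025), so our optimality statement concerns schedules only.

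### 1.2 Organization

Section 2 describes the algorithm and the models. Section 3 states and discusses the results, and Section 4 concludes. Appendix A contains the proofs for general objectives, and Appendix B those for the specific models.

## 2 Background

### 2.1 Stochastic Gradient Descent with Normalization

Let $\ell_t$ be the loss on the $t$-th mini-batch. Normalization makes it invariant under positive rescaling of the weight vector $w$. Starting from $\|w_0\|=1$, BNSGD is the iteration
$$w_{t+1}=w_t-\varepsilon\nabla\ell_t(w_t). \tag{1}$$
Put $\theta_t=w_t/\|w_t\|$ and $g_t=-\nabla\ell_t(\theta_t)$. Scale invariance gives $g_t\perp\theta_t$ and $w_{t+1}=w_t+\varepsilon g_t/\|w_t\|$. Hence the direction follows *spherical SGD*,
$$\theta_{t+1}=\frac{\theta_t+\eta_tg_t}{\|\theta_t+\eta_tg_t\|}, \tag{2}$$
with $\eta_t$ equal to the effective learning rate $\hat\varepsilon_t=\varepsilon/\|w_t\|^2$.

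We compare BNSGD with (2) under other choices of $\eta_t$. This keeps the model and its gradients fixed and changes only the tuning. A *schedule* is any sequence $\eta_t\ge0$ in which $\eta_t$ is determined before the $t$-th batch is drawn. We write $\mathbb E_t$ and $\operatorname{Var}_t$ for moments conditional on that past.

### 2.2 Isotropic Models

Let $u\in\mathbb R^d$ be a hidden unit vector, let $\theta_0$ be uniform on the sphere, and fix $\bar m\in(0,1)$. The overlap and the learning time are
$$m_t=\langle\theta_t,u\rangle,\qquad \tau=\min\{t:|m_t|\ge\bar m\}.$$

**Definition 2.1.** A model is *isotropic*, with constant $A\ge1$, if for $t<\tau$ and conditionally on the past,
$$g_t=\alpha e_t+\beta Z,\qquad e_t=\frac{u-m_t\theta_t}{\sqrt{1-m_t^2}}.$$
Here $Z$ is standard Gaussian on $\{\theta_t,u\}^\perp$. The pair $(\alpha,\beta)$, with $\beta\ge0$, is independent of $Z$, and its law $\mu_m$ depends on the past only through $m=m_t$. We require two conditions.

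- **Noise.** We have $\mathbb E\alpha^4,\mathbb E\beta^4\le A$, and $\operatorname{Var}\alpha,\mathbb E\beta^2\ge1/A$, and $\mathbb P(|\alpha|>r\beta)\le Ae^{-r^2/A}$ for all $r>0$.
- **Signal.** The drift $\phi(m)=\sqrt{1-m^2}\,\mathbb E\alpha$ is nonnegative on $[0,\bar m)$ and has constant sign on $(-\bar m,0)$. It satisfies $\psi(|m|)\le|\phi(m)|\le A\psi(|m|)$, where $\psi$ is nondecreasing on $[0,\bar m]$, $\psi(2m)\le A\psi(m)$, and $d^{-A}\le\psi(\bar m)\le A$.

An isotropic model *has exponent $k$* if, in addition:

- the laws $\mu_m$ do not depend on $d$ and are weakly continuous at $m=0$;
- $\beta>0$ almost surely under $\mu_0$;
- $\phi(m)=\gamma(m)m^{k-1}$, with $\gamma$ continuous and positive on $[-\bar m,\bar m]$.

In that case we take $\psi(m)=(\min\gamma)\,m^{k-1}$.

### 2.3 Batch Normalization

Our main example is the following. Each batch consists of $B$ fresh samples
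$$x_i\sim\mathcal N(0,I_d),\qquad y_i=f_*(u^Tx_i)+\text{noise}.$$
The link $f_*$ has polynomial growth, and the noise is independent centered Gaussian with positive variance. Let $z_i=w^Tx_i$, and let $\bar z$ and $\hat\sigma^2$ be their batch mean and variance. The loss is
$$\ell(w)=\frac1{2B}\sum_{i=1}^B\big(y_i-f(N_i)\big)^2,\qquad N_i=\frac{z_i-\bar z}{\hat\sigma}. \tag{3}$$
The fixed function $f$ is locally Lipschitz, with $f'\ne0$ almost everywhere on $(0,\infty)$. ReLU is allowed.

Let $f^*_j$ and $\tilde f_j$ be the coefficients of $f_*$ and of $\tilde f(z_1)=\mathbb E[f(N_1)\mid z_1]$ in the orthonormal Hermite basis, where $\|w\|=1$.

**Proposition 2.2.** Fix $B\ge6$. Let $k$ be the least $j\ge1$ with $f_j^*\tilde f_j\neq0$, and suppose this product is positive. Then (3) is isotropic with exponent $k$, for every $\bar m$ such that $\sum_{j\ge k}jf_j^*\tilde f_jm^{j-k}>0$ on $[-\bar m,\bar m]$.

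The last condition always holds for small $\bar m$. It holds for every $\bar m<1$ if $f=f_*$ is the Hermite polynomial of degree $k$ and $B$ is large enough. Linear $f$ and $f_*$ give stochastic OLS with a fixed scale parameter, for which $k=1$.

## 3 Mathematical Analysis of BNSGD

We begin with a setting more general than Definition 2.1. Let $\mathcal U$ be a compact set of unit vectors, regarded as targets. Put $\omega_t=\max_{u\in\mathcal U}\langle\theta_t,u\rangle$, let $u_t$ be a measurable maximizer, and put $h_t=\langle g_t,u_t\rangle$.

**Assumption G.** There are $A,d\ge1$, a level $\bar m\in(d^{-1/2},1)$, and a nondecreasing function $\psi:[-1,\bar m]\to[0,A]$, positive on $(0,\bar m]$, with the following properties. The initialization satisfies $\mathbb E\min(\omega_0,0)^2\le A/d$. The stopping time $\tau$ is no later than the first time $\omega_t\ge\bar m$. On $\{t<\tau\}$,
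$$\mathbb E_th_t\ge\psi(\omega_t), \tag{4}$$
$$\mathbb E_t\|g_t\|^2\ge d/A,\quad \mathbb E_t\|g_t\|^4\le Ad^2,\quad \operatorname{Var}_th_t\ge1/A,\quad\mathbb E_th_t^4\le A. \tag{5}$$

Condition (4) says that the mean update leans toward the nearest target, however weakly. It is in the spirit of the aiming condition of Liu et al. (2023). Condition (5) says that a fraction of order $1/d$ of the noise lies in that direction.

Every isotropic model satisfies Assumption G after $A$ is enlarged and $\psi$ is extended by zero. Take $\mathcal U=\{u\}$ if $\phi>0$ on $(-\bar m,0)$, and $\mathcal U=\{\pm u\}$ otherwise. Appendix B.1 gives further examples, with correlated inputs and with several hidden directions.

Two times govern the dynamics, one set by the landscape and one by the learning rate:
$$T_*=d\left(\int_{d^{-1/2}}^{\bar m}\frac{dm}{\psi(m)}\right)^2,\qquad t_\varepsilon=d\varepsilon^2+\frac1{d\varepsilon^2}. \tag{6}$$
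Throughout, $c$ and $C$ denote positive constants that do not depend on $d$ or $\varepsilon$. The learning rate is allowed to depend on $d$.

### 3.1 The Effective Learning Rate

The first observation is that BNSGD forgets $\varepsilon$ after about $t_\varepsilon$ steps.

**Proposition 3.1.** Under Assumption G, with probability at least $1-C(n^{-1/2}+t_\varepsilon/n)$,
$$\frac{c}{\sqrt{dt}}\le\hat\varepsilon_t\le\frac{C}{\sqrt{dt}}\qquad\text{for all } n\le t\le\tau .$$

This is part of Lemma A.1. A small learning rate stays in force until the curve $(dt)^{-1/2}$ comes down to it. A large one is replaced within a few steps by about $1/(d\varepsilon)$, and then waits in the same way. These two cases give the two terms of $t_\varepsilon$.

### 3.2 BNSGD Learns for Arbitrary Step Size

**Theorem 3.2 (Learning time).** For every $\delta>0$ there is $K$, depending only on $A$ and $\delta$, such that under Assumption G and for every $\varepsilon>0$,
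$$\mathbb P\big(\tau\le K(T_*+t_\varepsilon)\big)\ge1-\delta .$$

*Sketch of proof.* Iteration (1) has no projection, so the unnormalized overlap $\max_u\langle w_t,u\rangle$ is a submartingale for any step size. Under the effective rate $(dt)^{-1/2}$, the noise moves $\omega_t$ by about $d^{-1/2}$ each time $t$ doubles. After a bounded number of doublings, it therefore lifts $\omega_t$ to a large multiple of $d^{-1/2}$. From there the drift reaches $\bar m$ in about $\sqrt{dt}\int dm/\psi=\sqrt{tT_*}$ steps. Once $t$ exceeds a multiple of $T_*$, this takes less than one further doubling. The full proof is in Appendix A. ∎

### 3.3 Robustness: The Insensitivity Interval

Theorem 3.2 gives $\tau=O(T_*)$ throughout
$$\mathcal I=\big[(dT_*)^{-1/2},\ (T_*/d)^{1/2}\big].$$
For models with an exponent, the orders of magnitude are as follows.

| Exponent | $T_*$, also the ratio of the endpoints of $\mathcal I$ | $\mathcal I$ |
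|---|---|---|
| $k=1$ | $d$ | $[d^{-1},\,1]$ |
| $k=2$ | $d\log^2d$ | $[(d\log d)^{-1},\,\log d]$ |
| $k\ge3$ | $d^{k-1}$ | $[d^{-k/2},\,d^{k/2-1}]$ |

In particular, the single choice $\varepsilon=1$ attains $T_*$ for every exponent and every dimension. The next result shows that the interval cannot be enlarged.

**Theorem 3.3 (Sharpness).** Consider a model with exponent $k\ge1$. For every $\delta>0$ there is $c_\delta>0$ such that, for all large $d$ and every $\varepsilon>0$,
$$\mathbb P\Big(\tau> c_\delta\big(T_*+\sqrt{T_*t_\varepsilon}\big)\Big)\ge1-\delta.$$

Thus $\tau$ has order $T_*$ exactly when $\varepsilon$ lies within a bounded factor of $\mathcal I$. For $k=1$ this is the linear growth in dimension predicted by Cai et al. (2019), here in the stochastic setting. Harder problems have wider intervals.

For $k\ge3$, even the leading constant and the fluctuations of $\tau$ are independent of the learning rate. Let $G=\mathbb E\beta^2$ and $V=\operatorname{Var}\alpha$ under $\mu_0$, let $\mathsf B$ be a Brownian motion, and put $\kappa=1/(4k)$. Consider
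$$x(s)=\gamma(0)\int_0^s\frac{x(r)^{k-1}}{(2Gr)^{k/4}}\,dr+\sqrt V\int_0^s\frac{d\mathsf B_r}{(2Gr)^{1/4}}. \tag{7}$$

**Theorem 3.4 (Exact insensitivity).** Consider a model with exponent $k\ge3$. Equation (7) has a unique maximal solution with $x(s)=O(s^{1/4-\kappa})$ as $s\to0$. This solution explodes at an almost surely finite and positive time $\mathsf T$. For every sequence of learning rates with $d^{-k/2}\ll\varepsilon\ll d^{k/2-1}$,
$$\tau/d^{k-1}\longrightarrow\mathsf T\quad\text{in distribution as }d\to\infty.$$

Theorems 3.3 and 3.4 are proved in Appendices B.2 and B.3. The learning rate enters the rescaled dynamics only through an initial period of length $t_\varepsilon/d^{k-1}$. Inside the interval this period vanishes, and every run starts from the singular point $s=0$ of (7).

### 3.4 Optimality and Acceleration

Insensitivity would be of little use if all these learning rates were equally slow. We now show that tuning has almost nothing left to gain, for each drift profile $\psi$ separately. Put $\eta_*=(dT_*)^{-1/2}$.

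**Theorem 3.5 (Optimality among schedules).** Run spherical SGD (2) on an isotropic model, and fix $p>0$. There is $C=C(A,\bar m)$ such that, with $\mathcal P=(\log d)^C$, each statement below holds with probability tending to one.

1. For any schedule, even one that depends on $u$ and on the past trajectory, $\tau>T_*/\mathcal P$.
2. For a constant step $\eta\ge\mathcal P\eta_*$, we have $\tau>d^p$.
3. For any constant step $\eta$, we have $\tau>\min\{d^p,\ T_*\eta_*/(\mathcal P\eta)\}$.

*Sketch of proof.* At overlap $m$, a small step $\eta$ gains about $\eta\psi(m)$ from the signal and loses about $\eta^2dm$ to the noise. The net gain is at most of order $\psi(m)^2/(dm)$. Large steps only reduce the overlap. Appendix B.4 turns this balance into an exponential supermartingale. ∎

By parts 2 and 3, a constant step in (2) must be within a polylogarithmic factor of $\eta_*$ to be nearly optimal. This has a cost when several units share a learning rate.

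**Corollary 3.6 (Acceleration).** Consider the loss $\ell^1(w^1)+Q^{-1}\ell^2(w^2)$, where $\ell^1,\ell^2$ are isotropic with the same $\psi$, and $1\le Q\le T_*$. For any $\varepsilon\in[Q\eta_*,T_*\eta_*]$, BNSGD learns both features in $O(T_*)$ steps with probability $1-\delta$. With any common constant step, spherical SGD needs more than $QT_*/\mathcal P^2$ steps with probability tending to one.

*Proof.* The two units have learning rates $\varepsilon$ and $\varepsilon/Q$, both in $\mathcal I$, so Theorem 3.2 applies. For (2), choose $p$ with $d^p\ge T_*^2$, which is possible by the signal condition. If $\eta\ge\mathcal P\eta_*$, apply part 2 to the first unit. Otherwise apply part 3 to the second unit, whose step is $\eta/Q$. ∎

### 3.5 The Role of Gradient Noise

We return to the full-batch OLS iteration for which the insensitivity interval was first proposed. With input covariance $H$, norm $\|w\|_H^2=w^THw$, and learning rate one for the scale parameter $a$, it reads
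$$w_{t+1}=w_t+\varepsilon a_t\Gamma(w_t),\qquad a_{t+1}=\frac{w_t^THu}{\|w_t\|_H},\qquad \Gamma(w)=\frac1{\|w\|_H}\Big(Hu-\frac{w^THu}{\|w\|_H^2}Hw\Big).$$
As in Cai et al. (2019), let $u$ and $w_0$ be independent and uniform on the sphere, and take $a_0=w_0^THu/\|w_0\|_H$. Their approximation suggests that $\lim_t\varepsilon/\|w_t\|^2$ has order one for $1\ll\varepsilon\ll d$.

**Proposition 3.7.** Suppose the eigenvalues of $H$ lie in a fixed compact subinterval of $(0,\infty)$, and their empirical variance is bounded below. If $\sqrt d\ll\varepsilon\ll d$, then
$$\sup_{t\ge3}\varepsilon/\|w_t\|^2=O_{\mathbb P}(\varepsilon/d),$$
which tends to zero.

The proof is in Appendix B.5. The scale parameter starts near zero and catches up two steps later, which inflates the weight norm a second time. This affects only the approximate argument in that paper, and none of its theorems. Under (5) the gradient scale is steady, so the norm grows in many comparable increments.

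## 4 Conclusion

On a non-convex feature learning problem, BN replaces any learning rate in a polynomially wide interval by the same schedule, of order $(dt)^{-1/2}$. This schedule is nearly optimal for every signal profile considered here, although the algorithm does not know the profile.

Our results concern the time to reach a fixed overlap, and the exact limit law is proved only for $k\ge3$. Final accuracy, trained scale parameters and interacting units are natural next questions. Theorem 3.2 applies to a unit in any network for which (4) and (5) can be verified.

## A Proofs for General Objective Functions

In this appendix, constants depend only on $A$. Put
$$W_t=w_t/\sqrt\varepsilon,\qquad R_t=\|W_t\|^2=1/\hat\varepsilon_t,\qquad b(t)=(t/d)^{1/4}.$$
Then
$$W_{t+1}=W_t+\frac{g_t}{\sqrt{R_t}},\qquad R_{t+1}=R_t+\frac{\|g_t\|^2}{R_t},\qquad R_0=\frac1\varepsilon. \tag{8}$$
Define $\xi_t=h_t-\mathbb E_th_t$ and the martingale $M_t=\sum_{s<t}\xi_s/\sqrt{R_s}$.

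Only the path up to $\tau$ matters. For $t\ge\tau$ we therefore replace $\|g_t\|^2$ by $d$ and $\xi_t$ by independent random signs, and continue $R_t$ and $M_t$ accordingly. The moment bounds then hold at all times.

We use the martingale invariance principle in the following form (Durrett & Resnick, 1978). Suppose that, along a sequence of martingales, the sum of the fourth moments of the increments tends to zero and the total conditional variance is at least $v$. Then the paths, indexed by accumulated conditional variance, converge in law to Brownian motion on $[0,v]$ in the uniform topology.

### A.1 Estimating the effective step size

**Lemma A.1.** For $t,n\ge1$:

1. $\mathbb P(R_t^2<cdt)\le e^{-ct}$.
2. $\mathbb EM_t^2\le Cb(t+t_\varepsilon)^2$.
3. $\displaystyle\mathbb E\sup_{t\ge n}\frac1{dt}\Big|R_t^2-2\sum_{s<t}\mathbb E_s\|g_s\|^2\Big|\le C(n^{-1/2}+t_\varepsilon/n)$.

Consequently, for suitable $c_1\le1\le C_1$, the event
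$$\mathcal E_n=\{c_1\sqrt{dt}\le R_t\le C_1\sqrt{dt}\ \text{ for all }t\ge n\}$$
has probability at least $1-C(n^{-1/2}+t_\varepsilon/n)$.

*Proof.* Squaring (8) gives
$$R_t^2=\varepsilon^{-2}+2\sum_{s<t}\|g_s\|^2+\sum_{s<t}\frac{\|g_s\|^4}{R_s^2}. \tag{9}$$

(1) By the Paley–Zygmund inequality, $\|g_s\|^2\ge d/(2A)$ with conditional probability at least $1/(4A^3)$. The number of such steps dominates a binomial variable, so a Chernoff bound gives the claim.

(2) Since $R_t\ge1/\varepsilon$, part 1 implies, for all $t\ge0$,
$$\mathbb ER_t^{-2}\le\frac{C}{d(t+1)}+\varepsilon^2e^{-ct}. \tag{10}$$
Hence $\mathbb EM_t^2\le C\sum_{s<t}\mathbb ER_s^{-1}\le C(\sqrt{t/d}+\varepsilon)$. Now use $\varepsilon\le\sqrt{t_\varepsilon/d}$.

(3) We bound the three terms of (9), each divided by $dt$. The first is at most $t_\varepsilon/n$. After centering, the second sum is a martingale whose increments have variance at most $Cd^2$. Doob's inequality on the blocks $[2^jn,2^{j+1}n]$ bounds its contribution by $C\sum_j(2^jn)^{-1/2}\le Cn^{-1/2}$. By (10), the third contributes at most
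$$Cd\sum_{s\ge0}\frac{\mathbb ER_s^{-2}}{\max(s,n)}\le C\,\frac{\log(2n)+d\varepsilon^2}{n}.$$

The final assertion follows from part 3, Markov's inequality and $d/A\le\mathbb E_s\|g_s\|^2\le\sqrt A\,d$. ∎

### A.2 Search and growth

Let $Y_t=\omega_t\sqrt{R_t}=\max_{u\in\mathcal U}\langle W_t,u\rangle$. Since $Y_{t+1}\ge\langle W_{t+1},u_t\rangle$, condition (4) gives
$$Y_t\ge Y_s+M_t-M_s+\sum_{r=s}^{t-1}\frac{\psi(\omega_r)}{\sqrt{R_r}}\qquad(s\le t\le\tau). \tag{11}$$
For $t\ge n$, let $\tilde R_t$ be $R_t$ clipped to $[c_1\sqrt{dt},C_1\sqrt{dt}]$, and put $\tilde M_t=\sum_{n\le s<t}\xi_s/\sqrt{\tilde R_s}$. This is a martingale, and it equals $M_t-M_n$ on $\mathcal E_n$.

**Lemma A.2 (Search).** For $L\ge1$ and $\delta>0$ there are $K_2,n_0$, depending only on $A,L,\delta$, with the following property. If $n\ge n_0$, then with probability at least $1-\delta$ some $t\in[n,K_2n]$ satisfies $\tilde M_t\ge2Lb(t)$.

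*Proof.* Let $v_t$ be the accumulated conditional variance of $\tilde M_t/b(n)$. By (5), $v_t\ge c(\sqrt{t/n}-1)$. Hence $b(t)/b(n)\le C_2\sqrt{1+v_t}$.

By the law of the iterated logarithm, there is $\bar v$ such that Brownian motion exceeds $3LC_2\sqrt{1+v}$ at some $v\le\bar v$ with probability at least $1-\delta/2$. Choose an integer $K_2$ with $c(\sqrt{K_2}-1)\ge\bar v+1$.

Up to time $K_2n$, the fourth moments of the increments of $\tilde M_t/b(n)$ sum to at most $C(1+\log K_2)/n$. The invariance principle therefore applies along every sequence of instances with $n\to\infty$. This gives the claim with a uniform $n_0$. ∎

**Lemma A.3 (Growth).** There is $c_2>0$ such that the following holds for $L\ge A/c_2$. Let $\sigma\ge n$ be a bounded stopping time, and put
$$D=2C_1\sqrt{2d\sigma}\int_{c_2L/\sqrt d}^{\bar m}\frac{dm}{\psi(m)},$$
where the integral is zero if its range is empty. Outside an event of probability $C/L^2$, if $\mathcal E_n$ holds, $\sigma\le\tau$, $Y_\sigma\ge Lb(\sigma)$ and $D\le\sigma$, then $\tau\le\sigma+D$.

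*Proof.* The conditional variance of $\tilde M_{2\sigma}-\tilde M_\sigma$ is at most $Cb(\sigma)^2$. By Doob's inequality, outside an event of probability $C/L^2$,
$$\max_{\sigma\le t\le2\sigma}|\tilde M_t-\tilde M_\sigma|\le Lb(\sigma)/2.$$
Put $\bar R=C_1\sqrt{2d\sigma}$, which bounds $R_t$ for $t\le2\sigma$. Define $c_2$ and a comparison sequence by
$$y_\sigma=\frac{Lb(\sigma)}{2\sqrt{\bar R}}=\frac{2c_2L}{\sqrt d},\qquad y_{t+1}=y_t+\frac{\psi(y_t)}{\bar R}\quad\text{while }y_t<\bar m.$$
By (11), the monotonicity of $\psi$ and induction,
$$\omega_t\ge Y_t/\sqrt{\bar R}\ge y_t\qquad\text{for }\sigma\le t\le\min(\tau,2\sigma).$$
Also $y_{t+1}\le2y_t$, because $\psi/\bar R\le A/\sqrt d\le y_\sigma$. Each step with $y_t<\bar m$ thus satisfies $\int_{y_t}^{y_{t+1}}dy/\psi(y/2)\ge1/\bar R$. The number of such steps is at most $\bar R\int_{y_\sigma}^{2\bar m}dy/\psi(y/2)=D$. ∎

### A.3 Proof of Theorem 3.2

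Choose $L$ large in terms of $A$ and $\delta$, and take $K_2,n_0$ from Lemma A.2. Put $n=\lceil K_1(T_*+t_\varepsilon)\rceil$ with $K_1$ large. Since $t_\varepsilon\ge2$, we have $n\ge n_0$ and $\mathbb P(\mathcal E_n)\ge1-\delta$.

The initialization gives $\mathbb E\min(Y_0,0)^2\le A/(d\varepsilon)\le Ab(t_\varepsilon)^2$. Together with Lemma A.1(2), this shows that $Y_0+M_n\ge-Lb(n)$ with probability at least $1-C/L^2$.

Suppose these events and the event of Lemma A.2 hold. Then either $\tau\le K_2n$, or by (11) there is a first time $\sigma\in[n,K_2n]$ with $Y_\sigma\ge Lb(\sigma)$. In the second case apply Lemma A.3. Since $c_2L\ge1$, we have $D\le C\sqrt{\sigma T_*}\le\sigma$ for large $K_1$.

Thus $\tau\le2K_2n$ with probability at least $1-2\delta-C/L^2\ge1-3\delta$. Replacing $\delta$ by $\delta/3$ finishes the proof. ∎

## B Proofs for the Specific Models

### B.1 Gradients of the batch-normalized unit

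*Proof of Proposition 2.2.* Take $w=\theta$, and let $\Pi$ be the projection of $\mathbb R^B$ onto $\{\mathbf 1,z\}^\perp$. The Jacobian of $z\mapsto N$ is $\Pi/\hat\sigma$. Hence, almost surely,
$$g=\sum_i\mathsf c_ix_i,\qquad \mathsf c=\frac1{B\hat\sigma}\,\Pi\operatorname{diag}(f'(N))\,(y-f(N)).$$
Write $x_i=z_i\theta+v_ie+x_i^\perp$. The vector $\mathsf c$ is orthogonal to $z$ and independent of the $x_i^\perp$. So $g$ has the required form, with $\alpha=\mathsf c^Tv$ and $\beta=\|\mathsf c\|$, and the law of this pair does not depend on $d$.

The tail bound follows from $|\alpha|\le\beta\|v\|$. The vector $N$ is bounded, so $\beta\le C(1+\|y\|)/\hat\sigma$. Since $B\hat\sigma^2\sim\chi^2_{B-1}$, the variable $1/\hat\sigma$ has moments of every order below five. Hölder's inequality then bounds the fourth moments of $\alpha$ and $\beta$.

Some coordinate of $N$ is positive, so $\Pi\operatorname{diag}(f'(N))\ne0$ almost surely. Conditioning on the inputs and using the label noise gives $\beta>0$ almost surely. It also gives positive lower bounds on $\mathbb E\beta^2$ and $\operatorname{Var}\alpha$ that do not depend on $m$. The map $m\mapsto f_*(mz_i+\sqrt{1-m^2}\,v_i)$ is continuous in $L^2$, so $\mu_m$ and $\phi$ are continuous.

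By Mehler's formula, the expected loss is $J(m)=\text{const}-\sum_jf_j^*\tilde f_jm^j$. Along the great circle through $\theta$ and $u$, the batch variance almost surely never vanishes, and the gradient is integrable. Integrating it along this circle and using Fubini's theorem gives
$$\phi(m)=-(1-m^2)J'(m)=(1-m^2)\sum_{j\ge k}jf_j^*\tilde f_jm^{j-1}. \qquad ∎$$

The same computation gives two more instances of Assumption G.

*Several directions.* Let the labels be $\sum_{j\le r}f_*(u_j^Tx)$ plus noise, with $r$ fixed and the $u_j$ orthonormal. Let $f_*$ be the Hermite polynomial of even degree $k$, and suppose $\tilde f_k>0$. With $\mathcal U=\{\pm u_j\}$,
$$\mathbb E_th_t=c\Big(\omega_t^{k-1}-\omega_t\sum_j\langle\theta_t,u_j\rangle^k\Big)\ge c\,\omega_t^{k-1}(1-r\omega_t^2).$$
So (4) holds with $\bar m=(2r)^{-1/2}$, and (5) follows as above.

*Correlated inputs.* Let $x\sim\mathcal N(0,H)$, with spectrum in a fixed compact subinterval of $(0,\infty)$, and let $\|u\|_H=1$. Then $g=H^{1/2}\tilde g/\|\theta\|_H$. Here $\tilde g$ is the isotropic gradient at $\tilde\theta=H^{1/2}\theta/\|\theta\|_H$ with target $\tilde u=H^{1/2}u$.

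Take $Hu/\|Hu\|$ as the target, together with its negative when $k$ is even. Its overlap with $\theta$ is comparable to $\langle\tilde\theta,\tilde u\rangle$, and its inner product with $g$ is comparable to $\langle\tilde g,H\tilde u\rangle$. For small $\bar m$, the tangent vector $\tilde e$ satisfies $\tilde e^TH\tilde u\ge\lambda_{\min}(H)/2$. This gives (4) and (5) with $\psi(m)=cm^{k-1}$ for $m>0$.

### B.2 Proof of Theorem 3.3

Here and in B.3, put $X_t=\langle W_t,u\rangle=m_t\sqrt{R_t}$, and define $M_t$ using the fixed vector $u$. Lemma A.1 is unchanged. We prove a stronger statement, which is also needed in B.3.

**Lemma B.1.** For every $\delta>0$ there are $\Lambda$ and $c_\delta>0$ with the following property. Let $1\le N\le c_\delta(T_*+\sqrt{T_*t_\varepsilon})$ be an integer, and put
$$n_t=t+t_\varepsilon,\qquad E_t=\Lambda\, b(n_t)\,(n_N/n_t)^\kappa,\qquad\kappa=1/(4k).$$
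For large $d$, with probability at least $1-\delta$, all $1\le t\le N$ satisfy $|m_t|<\bar m$ and $R_t\ge\sqrt{dn_t}/\Lambda$. If $k\ge3$, they also satisfy $|X_t|\le2E_t$ and $|m_t|\le C_\Lambda d^{-1/4}$.

*Proof.* We discard the event $\tau=0$, whose probability tends to zero.

(1) *The norm.* We have
$$R_1=\varepsilon^{-1}+\varepsilon\|g_0\|^2\ge\min(1,\|g_0\|^2/d)\sqrt{dt_\varepsilon}.$$
Since $m_0\to0$ in probability and $\beta>0$ under $\mu_0$, the ratio $\|g_0\|^2/d$ is bounded below in probability. By Lemma A.1(1), with probability $1-\delta/4$ we have $R_t^2\ge cdt$ for all $t$ beyond a constant depending on $\delta$. As $R_t$ is nondecreasing, the bound $R_t\ge\sqrt{dn_t}/\Lambda$ follows for all $t\ge1$, with probability $1-\delta/2$, when $\Lambda$ is large.

(2) *The noise.* We have $\mathbb EX_1^2\le C(1/(d\varepsilon)+\varepsilon)\le Cb(t_\varepsilon)^2$. So the martingale $X_1+M_t-M_1$ has second moment at most $Cb(n_t)^2$. Apply Doob's inequality on each block $2^{-j-1}n_N<n_t\le2^{-j}n_N$. This shows that $|X_1+M_t-M_1|\le E_t$ for all $1\le t\le N$, except with probability $C\Lambda^{-2}\sum_j2^{-2j\kappa}$. This is at most $\delta/4$ for large $\Lambda$.

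(3) *The drift.* On these events, for $1\le t\le\min(N,\tau)$,
$$|X_t|\le E_t+C\sum_{1\le s<t}|X_s|^{k-1}R_s^{-k/2}. \tag{12}$$
The sequence $E_t$ is nondecreasing. The restriction on $N$ gives $n_N/n_t\le CT_*$ and $N/\sqrt{n_N}\le c'\sqrt{T_*}$, where $c'\to0$ as $c_\delta\to0$. Since $n_s\ge(s/t)n_t$ for $s\le t$, we also have
$$\sum_{1\le s\le t}n_s^{-a}\le4t\,n_t^{-a}\qquad(0\le a\le3/4).$$

If $k\ge3$, suppose inductively that $|X_s|\le2E_s$ for $s<t$. The last term of (12) is then at most
$$CE_t\sum_{s\le N}E_s^{k-2}R_s^{-k/2}\le C_\Lambda E_t\,d^{-(k-1)/2}\,n_N^{1/4}\sum_{s\le N}n_s^{-3/4}\le C_\Lambda c'E_t .$$
For small $c_\delta$ this closes the induction. Hence $|m_t|\le C_\Lambda d^{-1/2}T_*^\kappa\le C_\Lambda d^{-1/4}$.

If $k=2$, Gronwall's inequality gives $|X_t|\le E_t\exp(C_\Lambda N/\sqrt{dn_N})\le E_td^{1/8}$ for small $c_\delta$. Hence $|m_t|\le C_\Lambda d^{-3/8}T_*^{1/8}\to0$.

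If $k=1$, inequality (12) gives $|m_t|\le C_\Lambda d^{-1/4}+C_\Lambda t/\sqrt{dn_t}\le o(1)+C_\Lambda c'$.

In each case $|m_t|<\bar m$ for all $t\le\min(N,\tau)$, so $\tau>N$. ∎

### B.3 Proof of Theorem 3.4

(1) *The limit equation.* The stochastic integral in (7) has variance proportional to $\sqrt s$. By the law of the iterated logarithm it is almost surely $O(s^{1/4-\kappa})$ at zero. On functions with this growth bound, the drift integrand is $O(r^{-1/2})$, and its Lipschitz constant in $x$ is $O(r^{-3/4})$. Both are integrable. Picard iteration and Gronwall's inequality give a unique solution in this class, up to an explosion time $\mathsf T>0$. Let $\mathsf T_L$ be its exit time from $(-L,L)$, so that $\mathsf T_L\uparrow\mathsf T$.

(2) *Rescaling.* Put $T=d^{k-1}$, so that $T_*\asymp T$ and $t_\varepsilon/T\to0$. For $t=\lfloor Ts\rfloor$, define
$$x_d(s)=\frac{X_t}{b(T)},\qquad\rho_d(s)=\frac{R_t}{\sqrt{dT}},\qquad F_d(s)=\gamma(m_t)\,\frac{x_d(s)^{k-1}}{\rho_d(s)^{k/2}}.$$
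For $1\le t\le\tau$, recursion (8) becomes
$$x_d(s)=\frac{X_1+M_t-M_1}{b(T)}+\int_{1/T}^{t/T}F_d(r)\,dr. \tag{13}$$
Let $\sigma_L$ be the first $t\ge1$ with $|X_t|\ge Lb(T)$. Fix $S,L,\delta$, and apply Lemma B.1 with $N=\lfloor s_0T\rfloor$ for a small constant $s_0$. With probability at least $1-\delta$, on $[1/T,s_0]$ we have
$$|x_d(s)|\le2\Lambda(s+t_\varepsilon/T)^{1/4-\kappa},\qquad|F_d(s)|\le Cs^{-1/2},\qquad|m_t|\le Cd^{-1/4}. \tag{14}$$
On the same event, $\rho_d$ is bounded below after $s_0$. So between $s_0T$ and $\sigma_{L+1}$ we have $|m_t|\le Cd^{-1/2}$ and $|F_d|\le C$.

Since $\delta$ is arbitrary, the overlap tends to zero in probability, uniformly before $\min(\sigma_{L+1},ST)$. In particular,
$$\mathbb P\big(\tau\ge\min(\sigma_{L+1},ST)\big)\to1. \tag{15}$$

(3) *Convergence up to a fixed level.* Weak continuity of $\mu_m$ and the fourth moment bounds give, uniformly in this range,
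$$\mathbb E_t\|g_t\|^2=(G+o_{\mathbb P}(1))d,\qquad\operatorname{Var}_t\langle g_t,u\rangle=V+o_{\mathbb P}(1).$$
After $\min(\sigma_{L+1},\tau,ST)$, continue $R_t$ and $M_t$ with $\|g_t\|^2=Gd$ and $\xi_t=\pm\sqrt V$.

Lemma A.1(3) gives $\rho_d(s)\to\sqrt{2Gs}$ in probability, uniformly on compact subsets of $(0,S]$. On such subsets, the invariance principle applies to the increments of $M_t/b(T)$, after clipping $R_t$ as in A.2. By Lemma A.1(2) and Doob's inequality, the contribution of $[0,s]$ has mean square at most $C\sqrt{s+t_\varepsilon/T}$. Also $X_1/b(T)\to0$ in probability. Hence the first term of (13) converges in law to the stochastic integral in (7).

The bound $|F_d(s)|\le Cs^{-1/2}$ makes the processes $x_d$, stopped at $\sigma_{L+1}/T$, tight with continuous limits. By dominated convergence, every limit solves (7) until it reaches $\pm(L+1)$. By (14), it is $O(s^{1/4-\kappa})$ at zero. It therefore agrees with the solution from step (1). For $s>0$ this is a nondegenerate diffusion, which crosses $\pm L$ as soon as it reaches that level. Thus
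$$\min(\sigma_L/T,S)\longrightarrow\min(\mathsf T_L,S)\quad\text{in distribution}. \tag{16}$$
Theorem 3.2 shows that $\tau/T$ is tight. Together with (15) and (16), this implies $\mathsf T<\infty$ almost surely.

(4) *The remaining time.* Choose $S$ so that $\tau<ST$ with probability at least $1-\delta$. On this event, (15) gives $\sigma_L\le\tau$ up to vanishing probability. By (14), $\sigma_L\ge s_0T$ with probability at least $1-\delta$ when $L$ is large.

For even $k$, we have $Y_{\sigma_L}=|X_{\sigma_L}|\ge Lb(T)$. For odd $k$ the drift is nonnegative, so $X_t\ge X_0+M_t$. A negative exit then has probability at most $C\sqrt S/L^2$, and otherwise $Y_{\sigma_L}\ge Lb(T)$ again.

Apply Lemma A.3 with $n=\lfloor s_0T\rfloor$ and level $LS^{-1/4}$. Here $\mathbb P(\mathcal E_n)\to1$, and $D\le C_SL^{2-k}T$, which is below $s_0T$ for large $L$. Therefore
$$0\le\frac{\tau-\sigma_L}{T}\le C_SL^{2-k}$$
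with probability at least $1-2\delta-C_S/L^2-o(1)$. Combine this with (16), and let $d\to\infty$, then $L\to\infty$, then $\delta\to0$. ∎

### B.4 Proof of Theorem 3.5

Write $I=\int_{d^{-1/2}}^{\bar m}dm/\psi$, so that $T_*=dI^2$ and $\eta_*=1/(dI)$. Put $q=\log^2d$, and take $d$ large. The signal condition gives $\psi(d^{-1/2})\ge d^{-C}$, and hence $T_*\le d^C$.

(1) *Choice of a level.* We have $I\le(\log d)\sup m/\psi(m)$, with the supremum over $[d^{-1/2},\bar m]$. Take a point attaining half of the supremum, and move it to the nearest point $\nu$ of $[q^2/\sqrt d,\bar m/3]$. Monotonicity and the doubling bound on $\psi$ give $\nu/\psi(\nu)\ge I/(\log d)^C$. With $\lambda=q/\nu$, it follows that
$$\lambda\le\sqrt d/q,\qquad\lambda\psi(\nu)\le(\log d)^C/I. \tag{17}$$

(2) *One step.* Consider a step of size $\eta$ from overlap $m$, with $|m|<\bar m$. The new overlap is
$$m'=\frac{m+\eta h}{\sqrt{1+\eta^2\|g\|^2}},\qquad h=\alpha\sqrt{1-m^2}.$$
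The event $\mathcal G=\{|\alpha|\le\sqrt q\,\beta,\ \|Z\|^2\ge d/4\}$ fails with probability at most $Ce^{-cq}$. Put $\zeta=\eta\beta\sqrt d/2$ and $\bar\zeta=\min(\zeta,1)$. On $\mathcal G$,
$$\lambda\eta|h|\le\frac\zeta4,\qquad|m'|\le\frac{|m+\eta h|}{\sqrt{1+\zeta^2}}\le\frac{|m|}{\sqrt{1+\zeta^2}}+\frac1{4\lambda}. \tag{18}$$
Now suppose $\nu\le|m|<3\nu$. Put $\chi=\lambda\eta\operatorname{sgn}(m)h\,\mathbf 1_{\zeta\le1}$, so that $|\chi|\le\bar\zeta/4$ on $\mathcal G$. Then, on $\mathcal G$,
$$\lambda(|m'|-|m|)\le\chi-q\bar\zeta^2/8. \tag{19}$$
For $\zeta\le1$, this follows from $|m+\eta h|=|m|+\chi/\lambda\ge\nu/2$ and $(1+\zeta^2)^{-1/2}\le1-\zeta^2/4$. For $\zeta>1$, it follows from the last bound in (18).

We claim that, for every $\eta\ge0$,
$$\mathbb E\big[e^{\lambda(|m'|-|m|)}\mathbf 1_{\mathcal G}\big]\le e^{r(\eta)},\qquad r(\eta)=\big(C\lambda\psi(\nu)\eta-c\eta^2d\big)_+. \tag{20}$$
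By Paley–Zygmund, $\beta\ge c$ with probability at least a constant $p_0>0$.

First let $\eta^2d\le c_0$, for a small constant $c_0$. On $\mathcal G$, the exponential in (20) is at most $e^{\chi-\bar\zeta^2}\le1+\chi-\bar\zeta^2/4$. Moreover, $\mathbb E[\bar\zeta^2\mathbf 1_{\mathcal G}]\ge c\eta^2d$, and
$$\mathbb E[\chi\mathbf 1_{\mathcal G}]\le\lambda\eta\big(|\phi(m)|+\mathbb E[|h|\mathbf 1_{\mathcal G^c}]\big)+\mathbb E[\zeta\mathbf 1_{\zeta>1}]\le C\lambda\psi(\nu)\eta+C(\eta^2d)^2.$$
Here we used $\mathbb E[|h|\mathbf 1_{\mathcal G^c}]\le Ce^{-cq}\le\psi(\nu)$ and $\zeta\mathbf 1_{\zeta>1}\le\zeta^4$. For small $c_0$ the last term is absorbed, which proves (20).

Next let $\eta^2d>c_0$. The right side of (19) is always at most $1/(8q)$, and it is at most $1/4-cq$ when $\beta\ge c$. The expectation in (20) is thus at most $(1-p_0)e^{1/(8q)}+e^{1/4-cq}\le1$.

(3) *Crossing the level.* Let $N$ be at most a fixed power of $d$, and suppose $\sum_{t<N}r(\eta_t)\le1$ surely. With probability tending to one, $|m_0|<\nu$ and $\mathcal G$ holds at every step before $\min(N,\tau)$. By (18), $|m_t|$ then rises by less than $\nu$ per step. So if $\tau\le N$, there is a time $s\le N$ with $|m_s|\in[\nu,2\nu)$, after which $|m_t|$ reaches $3\nu$ before falling below $\nu$.

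Fix $s$, and consider
$$\exp\Big(\lambda(|m_t|-|m_s|)-\sum_{s\le j<t}r(\eta_j)\Big).$$
Stop this process when $|m_t|$ leaves $[\nu,3\nu)$, and set it to zero when $\mathcal G$ first fails. By (20) it is a supermartingale. The crossing from time $s$ therefore has probability at most $e^{1-\lambda\nu}=e^{1-q}$. A union bound over $s$ gives $\mathbb P(\tau\le N)\to0$.

(4) *Conclusion.* Write $\eta=x\eta_*$. By (17),
$$r(\eta)\le\big((\log d)^Cx-cx^2\big)_+\big/T_*.$$
Take the exponent in $\mathcal P$ large enough. Then $r\le\mathcal P/T_*$ for all $x$, $r=0$ for $x\ge\mathcal P$, and $r\le\mathcal Px/T_*$ for all $x$. Together with step (3), these bounds give the three statements in order. ∎

### B.5 Proof of Proposition 3.7

Here $\asymp$ means that the ratio is bounded above and below in probability. The map $\Gamma$ satisfies $\Gamma(sw)=\Gamma(w)/|s|$ and $\Gamma(w)\perp w$. On each fixed annulus it is bounded and Lipschitz, uniformly in $d$.

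Independence of $u$ and $w_0$ gives $|a_0|\asymp d^{-1/2}$. Therefore
$$w_1=s\,(Hu+o_{\mathbb P}(1)),\qquad s=\frac{\varepsilon a_0}{\|w_0\|_H},\qquad|s|\asymp\frac{\varepsilon}{\sqrt d}\to\infty.$$
Since $a_1=a_0$, we have $\|w_2-w_1\|=O_{\mathbb P}(\varepsilon|a_0|/|s|)=O_{\mathbb P}(1)$. So $w_2=s(Hu+o_{\mathbb P}(1))$ as well. However, $|a_2|=|w_1^THu|/\|w_1\|_H\asymp1$.

Next,
$$\|\Gamma(Hu)\|^2\ge c\min_{r\in\mathbb R}\|u-rHu\|^2=c\Big(1-\frac{(u^THu)^2}{u^TH^2u}\Big).$$
The two quadratic forms concentrate at $\operatorname{Tr}H/d$ and $\operatorname{Tr}H^2/d$. By the variance assumption, the right side is bounded below in probability. It follows that
$$\|w_3\|\ge\|w_3-w_2\|\asymp\varepsilon/|s|\asymp\sqrt d.$$
The norm of $w_t$ is nondecreasing, which gives the claim. ∎
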